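\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mre}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tv}{\widetilde{v}}

\title{A Short Proof of Hermite Interpolation for the Pseudospectral Abscissa of a Quadratic Matrix Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
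\maketitle

\begin{abstract}
\noindent
The subspace framework of Mehrmann and Mengi minimizes the $\epsilon$-pseudospectral abscissa of a parameter-dependent quadratic matrix polynomial through reduced problems that interpolate the objective and its gradient. A short proof of this interpolation theorem is given. The singular vector is treated as a free variable, and one chain of inequalities then yields the differentiability of both objectives and the equality of their gradients. For the gradients, it is assumed that the rightmost point of the pseudospectrum is unique, that the smallest singular value is simple and the weight function is nonzero there, and that rightmost points stay bounded as the parameters vary locally. The two Hessian conditions and the constraint qualification of the original theorem are not needed. The boundedness condition is implicit in the original proof. It follows from the original assumptions unless the leading coefficient is both singular and unperturbed, and an example shows that the original statement can fail in that case.
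\end{abstract}

\noindent
\textbf{Key words.} quadratic eigenvalue problem, pseudospectral abscissa, subspace framework, Hermite interpolation

\smallskip
\noindent
\textbf{AMS subject classifications.} 65F15, 90C26, 90C31

\section{Introduction}

We study the effect of a subspace restriction on the $\epsilon$-pseudospectral abscissa of
\[
 P(\lambda;\nu) \;=\; \lambda^2 M(\nu)+\lambda C(\nu)+K(\nu),
\]
where $M,C,K:\Omega\to\C^{n\times n}$ are real-analytic on an open set $\Omega\subseteq\mathbb{R}^d$. Minimizing this abscissa over a compact set $\underline{\Omega}\subseteq\Omega$ is a way to optimize the robust stability of a damped mechanical system \cite{MM}.

Fix $\epsilon>0$ and weights $w_m,w_c,w_k\geq 0$, and let $p_w(t):=(w_m^2t^4+w_c^2t^2+w_k^2)^{1/2}$. With $\|\cdot\|$ the 2-norm and $\smin$ the smallest singular value, set
\[
 f(z,v,\nu):=\|P(z;\nu)v\|-\epsilon p_w(|z|),\qquad
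 g(z;\nu):=\smin(P(z;\nu))-\epsilon p_w(|z|),
\]
so that $g(z;\nu)=\min_{\|v\|=1}f(z,v,\nu)$. For a nonzero subspace $\V$ of $\C^n$, the \emph{reduced $\epsilon$-pseudospectrum} and its \emph{abscissa} are
\begin{equation}\label{eq:def}
\begin{split}
 \Lambda^{\V}_\epsilon(\nu)&:=\{z\in\C \mid f(z,v,\nu)\leq 0 \text{ for some unit vector } v\in\V\},\\
 \alpha^{\V}_\epsilon(\nu)&:=\sup\{\mre z \mid z\in\Lambda^{\V}_\epsilon(\nu)\},
\end{split}
\end{equation}
with $\sup\emptyset=-\infty$. If the columns of $V$ are an orthonormal basis of $\V$, the condition on $z$ says that $\smin(P(z;\nu)V)\leq\epsilon p_w(|z|)$, which is the definition in \cite{MM}. The choice $\V=\C^n$ gives the full pseudospectrum $\Lambda_\epsilon(\nu)=\{z\mid g(z;\nu)\leq 0\}$ and its abscissa $\alpha_\epsilon(\nu)$. The standing hypothesis of \cite{MM} is the following.

\begin{assumption}\label{ass}
For each $\nu\in\underline{\Omega}$, the set $\Lambda_\epsilon(\nu)$ is bounded.
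\end{assumption}

The main theorem of Mehrmann and Mengi \cite[Theorem 4.2]{MM} says that $\alpha^{\V}_\epsilon$ and $\alpha_\epsilon$ agree at every earlier iterate of their framework, and that the gradients agree there under non-degeneracy conditions. It extends a result of Aliyev and Mengi for matrices \cite[Lemma 2.9]{AM}, and has a counterpart in eigenvalue optimization \cite[Lemma 2.6]{KMMM}. The proof in \cite{MM} first shows that each abscissa is real-analytic. This uses singular value perturbation theory, semicontinuity of solution sets, and the implicit function theorem for a system of optimality conditions, whose Hessian is assumed to be invertible for both problems. The proof then transfers uniqueness and simplicity from the full problem to the reduced one, and compares two formulas for the gradients.

We avoid these steps by working with $f$ instead of $g$. Solving the single equation $f=0$ for $\mre z$ gives a smooth function that does not depend on $\V$, and both abscissas are squeezed between values of this function. Only the scalar implicit function theorem, compactness and the mean value theorem are used. No Hessian appears, and no singular vector of the reduced polynomial is examined.

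The comparison that we use is the one in the proof of Danskin's theorem \cite{Dan}. First-order results of this kind for constrained problems are classical \cite{BS,GD}, and the variational analysis of the pseudospectral abscissa of a matrix goes back to \cite{BLO}. The interpolation of the values is known from \cite{KV,MMMV}. The contribution here is to apply Danskin's comparison, with the singular vector as a variable, to the full and the reduced problem at once.

One hypothesis has to be made explicit. The proof in \cite{MM} uses the upper semicontinuity of the set of rightmost points, which requires that they do not escape to infinity. We show that Assumption~\ref{ass} rules out such an escape if $w_m>0$ or $M$ is invertible. If $w_m=0$ and $M$ is singular, then $\alpha_\epsilon$ can be discontinuous although all hypotheses of \cite[Theorem 4.2]{MM} hold. Even in this case, we obtain the conclusion of that theorem whenever $\alpha_\epsilon$ is differentiable at the point in question. Thus every instance in which the original statement is true is covered.

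\medskip
\noindent
\textbf{Outline.} Section~\ref{sec:interp} contains the interpolation theorem and its proof. Section~\ref{sec:cond} settles the boundedness question, and shows that the constraint qualification is redundant and that a Hessian condition is needed only for analyticity. Section~\ref{sec:frame} applies the results to the subspace framework, and Section~\ref{sec:concl} concludes.

\section{Interpolation properties}\label{sec:interp}

We write $z=x+\ii y$, regard $\C$ and $\C^n$ as real vector spaces when differentiating $f$ and $g$, and denote by $g_s=(g_x,g_y)$ the gradient of $g$ in $(x,y)$. Throughout this section and the next, $\tnu\in\Omega$ is fixed, $\tz=\tx+\ii\ty$ is a rightmost point of $\Lambda_\epsilon(\tnu)$, and $\tu,\tv$ are consistent unit left and right singular vectors for $\sigma:=\smin(P(\tz;\tnu))$.

Since $g(z;\tnu)>0$ for $\mre z>\tx$, continuity gives
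\begin{equation}\label{eq:half}
 f(\tz,\tv,\tnu)=g(\tz;\tnu)=0,\qquad g(z;\tnu)\geq 0\quad\text{for }\mre z\geq\tx .
\end{equation}
If $p_w(|\tz|)\neq0$, then $\|P(\tz;\tnu)\tv\|=\epsilon p_w(|\tz|)>0$, so $f$ is continuously differentiable near $(\tz,\tv,\tnu)$. At this point, the chain rule gives
\begin{equation}\label{eq:gamma}
 \gamma:=f_x=\mre\{\tu^*P'(\tz;\tnu)\tv\}-\epsilon\,\tx\,\frac{2w_m^2|\tz|^2+w_c^2}{p_w(|\tz|)},
 \qquad
 f_{\nu_j}=\mre\{\tu^*P_{\nu_j}(\tz;\tnu)\tv\},
\end{equation}
where $P'$ and $P_{\nu_j}$ are the derivatives of $P$ with respect to $\lambda$ and $\nu_j$. The boundedness condition that we need is the following.
\begin{itemize}
\item[(B)] Some bounded set contains a rightmost point of $\Lambda_\epsilon(\nu)$ for every $\nu$ near $\tnu$.
\end{itemize}

\begin{theorem}[Hermite Interpolation]\label{thm:main}
The following assertions hold for every subspace $\V$ that contains $\tv$:
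\begin{enumerate}
\item $\alpha^{\V}_\epsilon(\tnu)=\alpha_\epsilon(\tnu)$.
\item The point $\tz$ is a rightmost point of $\Lambda^{\V}_\epsilon(\tnu)$.
\item Suppose that $p_w(|\tz|)\neq0$, that $g(\,\cdot\,;\tnu)$ is differentiable at $\tz$ with $g_s(\tz;\tnu)\neq0$, and that either
\begin{enumerate}
\item $\tz$ is the only rightmost point of $\Lambda_\epsilon(\tnu)$, $\sigma$ is simple, and {\rm (B)} holds; or
\item $\alpha_\epsilon$ is differentiable at $\tnu$.
\end{enumerate}
Then $\alpha_\epsilon$ and $\alpha_\epsilon^{\V}$ are both differentiable at $\tnu$, and
\begin{equation}\label{eq:grad}
 \frac{\partial\alpha_\epsilon}{\partial\nu_j}(\tnu)
 =\frac{\partial\alpha^{\V}_\epsilon}{\partial\nu_j}(\tnu)
 =-\frac{1}{\gamma}\mre\{\tu^*P_{\nu_j}(\tz;\tnu)\tv\},\qquad j=1,\dots,d.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. and 2. By \eqref{eq:def} and \eqref{eq:half}, we have $\tz\in\Lambda^{\V}_\epsilon(\tnu)\subseteq\Lambda_\epsilon(\tnu)$. A rightmost point of the larger set that lies in the smaller set is rightmost there too.

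\medskip
\noindent
3. By \eqref{eq:half}, $g_y=0$ and $g_x\geq0$ at $(\tz;\tnu)$, so $g_x>0$. The function $f(\,\cdot\,,\tv,\tnu)-g(\,\cdot\,;\tnu)$ is nonnegative and vanishes at $\tz$. Hence $\gamma=g_x>0$.

The implicit function theorem now gives a continuously differentiable function $X(y,v,\nu)$ near $(\ty,\tv,\tnu)$ with $X(\ty,\tv,\tnu)=\tx$ such that, near $(\tz,\tv,\tnu)$,
\begin{equation}\label{eq:X}
 f(x+\ii y,v,\nu)\leq0\quad\Longleftrightarrow\quad x\leq X(y,v,\nu).
\end{equation}
Its gradient $b:=\nabla_\nu X(\ty,\tv,\tnu)=-\nabla_\nu f(\tz,\tv,\tnu)/\gamma$ is the vector on the right of \eqref{eq:grad}. Taking $x=X(y,v,\nu)$ in \eqref{eq:X} produces a point of the pseudospectrum. Therefore, for $(y,v,\nu)$ near $(\ty,\tv,\tnu)$ with $\|v\|=1$,
\begin{equation}\label{eq:lower}
 X(\ty,\tv,\nu)\leq\alpha^{\V}_\epsilon(\nu)\leq\alpha_\epsilon(\nu)
 \qquad\text{and}\qquad
 X(y,v,\tnu)\leq\tx .
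\end{equation}

In case (a), choose rightmost points $z_\nu=x_\nu+\ii y_\nu$ of $\Lambda_\epsilon(\nu)$ in a bounded set, and unit vectors $v_\nu$ with $f(z_\nu,v_\nu,\nu)\leq0$, scaled so that $\tv^*v_\nu\geq0$. Let $(z,v)$ be a limit point of $(z_\nu,v_\nu)$ as $\nu\to\tnu$. Then $f(z,v,\tnu)\leq0$, and $\mre z\geq\tx$ by \eqref{eq:lower}. Uniqueness gives $z=\tz$. Consequently $\|P(\tz;\tnu)v\|\leq\sigma$, and simplicity and the scaling give $v=\tv$. Thus $(z_\nu,v_\nu)\to(\tz,\tv)$.

For $\nu$ near $\tnu$, we may now apply \eqref{eq:X} to obtain $\alpha_\epsilon(\nu)=x_\nu\leq X(y_\nu,v_\nu,\nu)$. Together with \eqref{eq:lower}, this yields
\begin{equation}\label{eq:chain}
 X(\ty,\tv,\nu)-X(\ty,\tv,\tnu)
 \;\leq\;\alpha^{\V}_\epsilon(\nu)-\tx
 \;\leq\;\alpha_\epsilon(\nu)-\tx
 \;\leq\;X(y_\nu,v_\nu,\nu)-X(y_\nu,v_\nu,\tnu).
\end{equation}
By the mean value theorem and the continuity of $\nabla_\nu X$, both ends equal $b^T(\nu-\tnu)+o(\|\nu-\tnu\|)$. So do the two middle terms, which is the claim.

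In case (b), the differentiable functions $X(\ty,\tv,\cdot\,)\leq\alpha_\epsilon$ agree at $\tnu$, so both have gradient $b$ there. By \eqref{eq:lower}, $\alpha^{\V}_\epsilon$ lies between them.
\end{proof}

\begin{remark}
If the coefficients are real for all $\nu$, or Hermitian for all $\nu$, then the pseudospectra are symmetric about the real axis. In case (a), it then suffices that $\tz$ is unique up to conjugation, because the points $z_\nu$ can be chosen in a closed upper or lower half-plane containing $\tz$. This covers the situation of \cite[Remark 2.8]{MM}.
\end{remark}

\section{Conditions for the interpolation of the gradients}\label{sec:cond}

We now compare the hypotheses of Theorem~\ref{thm:main} with those in \cite{MM}. Where the parameter is omitted, it equals $\tnu$.

\subsection{Boundedness of the rightmost points}

The next proof goes through the criterion $\smin(M)>\epsilon w_m$, which is known for a slightly different weight function \cite[Theorem 2.2]{LP}.

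\begin{theorem}[Boundedness]\label{thm:bounded}
Suppose that $\Lambda_\epsilon(\tnu)$ is bounded, and that $w_m>0$ or $M(\tnu)$ is invertible. Then {\rm (B)} holds.
\end{theorem}

\begin{proof}
We first show that $\smin(M)>\epsilon w_m$. This is the hypothesis if $w_m=0$, so let $w_m>0$, and let $|z|\leq R$ on $\Lambda_\epsilon(\tnu)$. For $A$ in the ball $\|A-M\|\leq\epsilon w_m$, put $Q_A(z):=z^2A+zC+K$. If $Q_A(z)v=0$ for a unit vector $v$, then $\|P(z)v\|\leq\epsilon w_m|z|^2\leq\epsilon p_w(|z|)$. Hence all roots of $\det Q_A$ satisfy $|z|\leq R$. For invertible $A$, factoring this polynomial gives
\[
 |\det Q_A(R+1)|\leq(2R+1)^{2n}\,|\det A| .
\]
By density, the inequality holds on the whole ball. Its left side never vanishes, so the ball contains no singular matrix. This means that $\smin(M)>\epsilon w_m$.

It follows that $g(z;\nu)\geq\delta|z|^2-c(|z|+1)$ for some $\delta,c>0$, all $z$, and all $\nu$ near $\tnu$. The closed sets $\Lambda_\epsilon(\nu)$ are therefore uniformly bounded. They are nonempty, since $M(\nu)$ is invertible and so $P(\,\cdot\,;\nu)$ has eigenvalues.
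\end{proof}

In the remaining case, (B) cannot be omitted.

\begin{example}\label{ex}
Let $n=d=1$, $P(\lambda;\nu)=\lambda-\nu^2\lambda^2$, $(w_m,w_c,w_k)=(0,0,1)$, $\epsilon=1/2$ and $\underline{\Omega}=[-1,1]$. Assumption~\ref{ass} holds. At $\tnu=0$ we have $g(z;0)=|z|-1/2$, so $\tz=1/2$ is the only rightmost point, $\sigma$ is simple, $g_s=(1,0)$ and $g_{yy}=2$. The only nonzero subspace is $\C$, so the full and the reduced problem coincide, and their Hessian is invertible by \eqref{eq:det} below.

For $0<|\nu|\leq1$, the eigenvalue $\nu^{-2}$ gives $\alpha_\epsilon(\nu)\geq\nu^{-2}\geq1$. Hence $0$ is the minimizer of $\alpha_\epsilon$, and is the first iterate of the framework recalled in Section~\ref{sec:frame}. All hypotheses of part 3 of \cite[Theorem 4.2]{MM} hold there, but $\alpha_\epsilon$ is discontinuous.
\end{example}

\subsection{The constraint qualification}

The hypothesis on $g_s$ was used only to show that $\gamma>0$. For matrices, this hypothesis is known to be redundant; see \cite[Lemma 2.6]{GugO}, \cite{GurO} and \cite[Remark 2.7]{MM}. The same is true for polynomials. This fact is not needed to recover the theorem of \cite{MM}. Its proof is a Hopf-type boundary argument, applied to a weighted form of the holomorphic function that shows the subharmonicity of the resolvent norm \cite[Theorem 2]{BLP}.

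\begin{theorem}[Constraint Qualification]\label{thm:cq}
If $p_w(|\tz|)\neq0$, then $\gamma>0$. Consequently, the hypothesis on $g$ can be deleted from part 3 of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Since $\sigma=\epsilon p_w(|\tz|)>0$, we can define holomorphic functions near $\tz$ by
\[
 q(z):=\frac{w_m^2\,\overline{\tz}^{\,2}z^2+w_c^2\,\overline{\tz}\,z+w_k^2}{p_w(|\tz|)},
 \qquad
 \varphi(z):=\epsilon\,q(z)\,\tv^*P(z)^{-1}\tu .
\]
We have $q(\tz)=p_w(|\tz|)$, and $|q(z)|\leq p_w(|z|)$ by the Cauchy--Schwarz inequality. Hence $\varphi(\tz)=1$, while $|\varphi(z)|\leq\epsilon p_w(|z|)/\smin(P(z))<1$ for $\mre z>\tx$.

Write $\varphi(\tz+h)=1+ch^m+O(h^{m+1})$ with $c\neq0$ and $m\geq1$. Then $\mre(ch^m)\leq0$ whenever $\mre h>0$. For $m\geq2$, the powers $h^m$ of such $h$ are dense in $\C$, so this is impossible. Thus $m=1$ and $c$ is real and negative. Finally, $P(\tz)^{-1}\tu=\tv/\sigma$ and $\tv^*P(\tz)^{-1}=\tu^*/\sigma$ give
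\[
 \sigma c=\sigma\varphi'(\tz)=\epsilon q'(\tz)-\tu^*P'(\tz)\tv .
\]
By \eqref{eq:gamma}, the real part of the right side is $-\gamma$. Hence $\gamma=-\sigma c>0$.
\end{proof}

\subsection{The Hessian condition}

Suppose that $p_w(|\tz|)\neq0$ and that $\sigma$ is simple. Then $\sigma^2$ is a simple positive root of the characteristic polynomial of $P^*P$, so $g$ is real-analytic near $(\tz;\tnu)$ by the analytic implicit function theorem. As in the proof of Theorem~\ref{thm:main}, $g_s(\tz;\tnu)=(\gamma,0)$. The Lagrangian $x-\mu g$ used in \cite{MM} thus has the multiplier $\mu=1/\gamma$, and \eqref{eq:grad} is the gradient formula of \cite[Theorem 2.6]{MM}. The Hessian of the Lagrangian in $(x,y,\mu)$ has determinant
\begin{equation}\label{eq:det}
 \det\begin{bmatrix}-\mu g_{xx}&-\mu g_{xy}&-\gamma\\ -\mu g_{xy}&-\mu g_{yy}&0\\ -\gamma&0&0\end{bmatrix}
 =\gamma\,g_{yy}.
\end{equation}
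Its invertibility plays no role in interpolation. It gives the analyticity asserted in \cite[Theorem 2.6]{MM}, by the following short form of the argument there.

\begin{corollary}[Real Analyticity]
Suppose that $p_w(|\tz|)\neq0$, that condition {\rm (a)} of Theorem~\ref{thm:main} holds, and that $g_{yy}(\tz;\tnu)\neq0$. Then $\alpha_\epsilon$ is real-analytic at $\tnu$.
\end{corollary}

\begin{proof}
The points $z_\nu$ in the proof of Theorem~\ref{thm:main} tend to $\tz$. By \eqref{eq:half} applied at $\nu$, they solve $g=g_y=0$. The Jacobian of this system in $(x,y)$ has determinant $\gamma g_{yy}\neq0$ at $(\tz;\tnu)$. The analytic implicit function theorem shows that $z_\nu$, and hence $\alpha_\epsilon(\nu)=\mre z_\nu$, is real-analytic at $\tnu$.
\end{proof}

\section{Application to the subspace framework}\label{sec:frame}

The framework of \cite[Algorithm 4.1]{MM} starts from a nonzero subspace $\V_0$. At step $k\geq1$, it computes a global minimizer $\nu^{(k)}$ of $\alpha_\epsilon^{\V_{k-1}}$ over $\underline{\Omega}$, a rightmost point $z^{(k)}$ of $\Lambda_\epsilon(\nu^{(k)})$, and a unit right singular vector $v^{(k)}$ for $\smin(P(z^{(k)};\nu^{(k)}))$. It then sets $\V_k:=\V_{k-1}+\operatorname{span}\{v^{(k)}\}$. As in \cite{MM}, these quantities are assumed to exist and to be computed exactly.

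\subsection{Interpolation at the iterates}

The next statement is \cite[Theorem 4.2]{MM}, with three hypotheses removed and the exceptional case identified.

\begin{corollary}
Under Assumption~\ref{ass}, the following assertions hold for $1\leq\ell\leq k$:
\begin{enumerate}
\item $\alpha_\epsilon^{\V_k}(\nu^{(\ell)})=\alpha_\epsilon(\nu^{(\ell)})$.
\item The point $z^{(\ell)}$ is a rightmost point of $\Lambda_\epsilon^{\V_k}(\nu^{(\ell)})$.
\item Suppose that $z^{(\ell)}$ is the only rightmost point of $\Lambda_\epsilon(\nu^{(\ell)})$, that $\smin(P(z^{(\ell)};\nu^{(\ell)}))$ is simple, and that $p_w(|z^{(\ell)}|)\neq0$. If $w_m>0$ or $M(\nu^{(\ell)})$ is invertible, then $\alpha_\epsilon$ and $\alpha_\epsilon^{\V_k}$ are differentiable at $\nu^{(\ell)}$ and have the same gradient there. Otherwise, this conclusion holds if and only if $\alpha_\epsilon$ is differentiable at $\nu^{(\ell)}$, and in particular if {\rm (B)} holds at $\nu^{(\ell)}$.
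\end{enumerate}
\end{corollary}

\begin{proof}
Since $v^{(\ell)}\in\V_k$, Theorem~\ref{thm:main} applies with $(\tz,\tv,\tnu)=(z^{(\ell)},v^{(\ell)},\nu^{(\ell)})$. For part 3, use also Theorems~\ref{thm:bounded} and~\ref{thm:cq}.
\end{proof}

\subsection{Global convergence}

For completeness, we deduce the convergence result \cite[Theorem 4.3]{MM} by the argument of \cite[Theorem 3.1]{AM}.

\begin{corollary}
If $\nu^{(k)}=\nu^{(\ell)}$ for some $1\leq\ell<k$, or if $\V_k=\V_{k-1}$, then $\nu^{(k)}$ is a global minimizer of $\alpha_\epsilon$ over $\underline{\Omega}$. The second condition holds for some $k\leq n$.
\end{corollary}

\begin{proof}
Part 1 of Theorem~\ref{thm:main} applies at $\nu^{(k)}$ to $\V_{k-1}$, with $\tv=v^{(\ell)}$ in the first case and $\tv=v^{(k)}$ in the second. Hence, for all $\nu\in\underline{\Omega}$,
\[
 \alpha_\epsilon(\nu^{(k)})=\alpha_\epsilon^{\V_{k-1}}(\nu^{(k)})\leq\alpha_\epsilon^{\V_{k-1}}(\nu)\leq\alpha_\epsilon(\nu).
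\]
The dimension of $\V_k$ can increase at most $n-1$ times.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The interpolation of the gradients is a first-order fact, and under the hypotheses of Theorem~\ref{thm:main} it follows from the inequalities \eqref{eq:lower} and \eqref{eq:chain}. The two ends of \eqref{eq:chain} do not involve $\V$, so the first-order remainder is uniform over all subspaces containing $\tv$. The proof of Theorem~\ref{thm:main} uses only that $P$ is continuously differentiable, so it carries over to nonlinear eigenvalue problems for which (B) can be verified. Rates of convergence of the framework depend on second derivatives and are not addressed here.

\end{document}
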